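\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Nn}{\mathbb{N}_0}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\bas}{\cong_{\mathrm{as}}}
\newcommand{\bes}{\cong_{\mathrm{es}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{\bf Exact Conditions for Bisimilarity of a System and its Asynchronous $l$-Complete Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when an asynchronous state space $\phi$-dynamical system, which may have continuous time and infinitely many states, is bisimilar to its strongest asynchronous $l$-complete approximation, realized with windows of external symbols as states. Earlier criteria test one particular relation. We give necessary and sufficient conditions for the existence of any bisimulation relation. For the standard realization we show that (i) $l$-initial bisimilarity does not imply the conditions of Schmuck and Raisch, nor even $l$-completeness, (ii) it does imply them with $2l$ in place of $l$, and (iii) the factor $2$ is optimal, and every set of bisimilar memory lengths compatible with these bounds occurs. For finite state machines, the existence of a bisimilar approximation is decidable in polynomial time, whereas $l$-initial bisimilarity for a given $l$ is DP-complete.
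\end{abstract}

\section{Introduction}

Discrete supervisors for continuous or hybrid plants are commonly designed on a finite state abstraction of the plant. Ideally, this abstraction is bisimilar to the plant. If it is not, the designer needs to know whether refining it can help, and how far the refinement has to go.

Moor and Raisch \cite{MR} proposed abstractions which are refined by increasing the number $l$ of stored external symbols. Schmuck and Raisch gave an asynchronous version of these $l$-complete approximations \cite{SRa} and applied it to $\phi$-dynamical systems \cite{SR}. By \cite[Thm.~1]{SR}, the approximation always simulates the original system. Part (vi) of that theorem concerns the \emph{canonical relation}, which pairs each state with the strings of length $l$ that can precede it. It states that this relation is an $l$-initial bisimulation if and only if the system is $l$-complete and sharing such a string is a simulation relation of the system to itself. Schmuck, Tabuada and Raisch \cite[Thm.~3]{STR} obtained corresponding conditions for state machines and for realizations which also store $m$ future symbols, again for the canonical relation.

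These theorems do not say what happens if the canonical relation fails, since another relation might succeed. The abstract of \cite{SR} presents the two conditions as necessary for bisimilarity as such, and we will see that they are not. Nor do the theorems tell when to stop increasing $l$, a difficulty pointed out by Majumdar, Ozay and Schmuck \cite{MOS}.

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:sys}--\ref{sec:sim} describe the systems, their approximations and the simulation relations; three details in which we adjust the definitions of \cite{SR} are explained in Remarks~\ref{rem:prefix} and~\ref{rem:step}. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:length} studies the choice of $l$.

We go beyond \cite{SR,STR} in three respects.
(i) We characterize $k$-initial, externally synchronous and asynchronous bisimilarity by arbitrary relations, for all $k$ and all $l\ge m$. We also prove a converse: $k$-initial bisimilarity at length $l$ forces the canonical relation to be a bisimulation at length $k+l$.
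(ii) For the standard realization $m=0$, we show that $k+l$ is optimal and find all sets of lengths $l\geq1$ at which $l$-initial bisimilarity can hold.
(iii) If a finite state machine $0$-initially bisimilar to the system is given, we decide in polynomial time whether any choice of $l$ and $m$ yields a bisimilar approximation. For finite state machines and $m=0$, we prove that $l$-initial bisimilarity for a prescribed $l$ is DP-complete.

\section{Preliminaries}\label{sec:pre}

We use the language of behavioral systems theory \cite{W}. Let $\N=\{1,2,\dots\}$ and $\Nn=\N\cup\{0\}$, and let $\Gamma$ be a finite set. For $\gamma\in\Gamma^{\Nn}$, the string $\gamma|_{[i,j]}=\gamma(i)\cdots\gamma(j)$, which is empty for $j<i$, is a \emph{factor} of $\gamma$. It is a \emph{prefix} if $i=0$. Factors and prefixes of a set of signals are those of its members. A set $F\subseteq\Gamma^{\Nn}$ is \emph{complete} if it contains every signal all of whose prefixes are prefixes of $F$. We write $(\sigma^j\gamma)(i)=\gamma(i+j)$, and $e^\omega$ for the constant signal with value $e$.

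Throughout, $m\in\Nn$ is a \emph{lookahead}. The setting of \cite{SR} is $m=0$. For $F\subseteq\Gamma^{\Nn}$, $\beta\in\Gamma^{\Nn}$ and $j\in\Nn$ let
\[
 D_j(F,\beta):=\bigl\{\sigma^j\beta' \;\big|\; \beta'\in F,\ \beta'|_{[0,j+m-1]}=\beta|_{[0,j+m-1]}\bigr\}.
\]
This is what remains of $F$ after $j$ symbols of $\beta$ have been emitted and the next $m$ have been announced. Directly from the definition,
\begin{equation}\label{eq:coc}
 D_i\bigl(D_j(F,\beta),\sigma^j\beta\bigr)=D_{i+j}(F,\beta).
\end{equation}

A \emph{time axis} is a right-unbounded set $T\subseteq\mathbb{R}$ with $t-t_1+t_2\in T$ whenever $t,t_1,t_2\in T$ and $t\ge t_1$. For possibly partial functions $f_1,f_2$ on $T$, the concatenation $f_1\wedge^{t_1}_{t_2}f_2$ takes the value $f_1(t)$ for $t<t_1$ and $f_2(t-t_1+t_2)$ for $t\ge t_1$.

A \emph{state machine} $P=(X,\Gamma,\delta,X_0)$ has transitions $\delta\subseteq X\times\Gamma\times X$ and initial states $\emptyset\ne X_0\subseteq X$. We assume that each state is reachable and has an outgoing transition. If $X$ is finite, $P$ is a \emph{finite state machine} (FSM). By K\H{o}nig's lemma, the labels of the infinite paths starting in a given set of states of an FSM form a complete set.

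\section{$\phi$-Dynamical Systems and their Futures}\label{sec:sys}

The following system class combines internal dynamics on a time axis $T$ with external signals on $\Nn$.

\begin{definition}[{\cite[Def.~1, 2]{SR}}]\label{def:sys}
Let $\B_S\subseteq(W\times X)^T$. Let $\phi$ assign to each signal $w$ occurring in $\B_S$ a set of pairs $(\gamma,\tau)$, where $\gamma\in\Gamma^{\Nn}$ and $\tau$ is a nondecreasing partial map from $T$ onto $\Nn$. A \emph{run} is a tuple $(w,x,\gamma,\tau)$ with $(w,x)\in\B_S$ and $(\gamma,\tau)\in\phi(w)$. The \emph{external behavior} $\B_E$, assumed to be nonempty, consists of the signals $\gamma$ of all runs. These data form an \textbf{asynchronous state space $\phi$-dynamical system} $\Sigma$ if, for any two runs with $x_1(t_1)=x_2(t_2)$, $\tau_1(t_1)=k_1$ and $\tau_2(t_2)=k_2$, the tuple
\[
 \bigl(w_1\wedge^{t_1}_{t_2}w_2,\ x_1\wedge^{t_1}_{t_2}x_2,\ \gamma_1\wedge^{k_1}_{k_2}\gamma_2,\ \tau_1\wedge^{t_1}_{t_2}(\tau_2+k_1-k_2)\bigr)
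\]
is again a run.
\end{definition}

From now on, ``system'' has this meaning. A state machine $P$ defines a system $\Sigma_P$ with $T=\Nn$, $W=\Gamma$ and $\phi(\gamma)=\{(\gamma,\mathrm{id})\}$, whose runs are the infinite paths starting in $X_0$.

A \emph{point} $p$ is a run $(w,x,\gamma,\tau)$ together with an instant $t_p$ in the domain of $\tau$. Its state, external time, external signal and future are
\[
 x_p:=x(t_p),\qquad k_p:=\tau(t_p),\qquad \gamma_p:=\gamma,\qquad \beta_p:=\sigma^{k_p}\gamma .
\]
We put $X^k:=\{x_p\mid k_p=k\}$ and call the elements of $X_E:=\bigcup_kX^k$ \emph{reachable}.

We write $p\to_jq$ if $p$ and $q$ lie on the same run, $t_p\le t_q$ and $k_q=k_p+j$. Since $\tau$ is onto and nondecreasing, such a $q$ exists for all $p$ and $j$, and such a $p$ exists for all $q$ and $j\le k_q$. We write $p'\sim p$ if the two points have the same history. This means that $t_{p'}=t_p$, $x_{p'}=x_p$ and $k_{p'}=k_p$, that the signals $w,x,\tau$ agree before $t_p$, and that the external signals agree before $k_p$. Def.~\ref{def:sys} then gives the following splicing rule.
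\begin{itemize}
\item[(G)] If $x_p=x_{p_1}$, there is $p'\sim p$ with $\beta_{p'}=\beta_{p_1}$ such that for every $p_1\to_jq_1$ there is $p'\to_jq'$ with $x_{q'}=x_{q_1}$.
\end{itemize}

\begin{definition}\label{def:det}
The \textbf{future set} of $\xi\in X_E$ is $F(\xi):=\{\beta_p\mid x_p=\xi\}$. The state $\xi$ is \textbf{determinate} (for the lookahead $m$) if
\[
 F(x_q)=D_j(F(\xi),\beta_p)\qquad\text{whenever } x_p=\xi \text{ and } p\to_jq .
\]
The \textbf{settling time} $d_m\in\Nn\cup\{\infty\}$ is the least $d$ such that
\[
 F(x_q)=D_{k_q}(\B_E,\gamma_q)\qquad\text{for all points $q$ with } k_q\ge d .
\]
\end{definition}

For $m=0$, determinacy is the trajectory version of the notion in \cite{E,Mi}, and $d_0$ is the time from which the \emph{entire} external past fixes the future set. Neither notion involves a memory length.

\begin{example}\label{ex:cont}
Consider the continuous-time system with the point to point time scale transformation from \cite[Ex.~1]{SR}. The signal $w=x$ is continuous, takes values in $[-10,10]$ and starts at $\pm10$. Let $I_1=[-10,-4)$, $I_2=(-6,1)$, $I_3=(-1,6)$ and $I_4=(4,10]$. Event $0$ occurs at time $0$, the symbol $\gamma(k)$ is the index of the interval containing $w$ at event $k$, and event $k+1$ occurs when $w$ leaves $I_{\gamma(k)}$. The map $\tau$ numbers the event times. Each reachable state $\xi\in\{\pm1,\pm4,\pm6,\pm10\}$ lies in exactly one $I_i$, and $F(\xi)$ consists of all walks on $\{1,2,3,4\}$ with steps $\pm1$ which start at $i$. Hence $d_1=0$. A past ending in the symbol $2$ leads to both $-6$ and $1$, whose future sets differ. Hence $d_0=\infty$.
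\end{example}

\section{$l$-Complete Approximations with Lookahead}\label{sec:app}

For $l\in\Nn$, the strongest asynchronous $l$-complete approximation of $\B_E$ is
\begin{equation}\label{eq:Bl}
 \B^l:=\bigl\{\gamma\;\big|\;\gamma|_{[0,l-1]}\text{ is a prefix of }\B_E,\ \text{and }\gamma|_{[i,i+l]}\text{ is a factor of }\B_E\text{ for all }i\in\Nn\bigr\}.
\end{equation}
This set is complete, and $\B_E\subseteq\B^{l+1}\subseteq\B^l$. We call $\Sigma$ \emph{$l$-complete} if $\B_E=\B^l$, and denote the least such $l$ by $c\in\Nn\cup\{\infty\}$. Thus $\Sigma$ is $l$-complete if and only if $l\ge c$.

\begin{remark}\label{rem:prefix}
The set \eqref{eq:Bl} is the one generated by the FSM in \cite[Lemma~3]{SR} and the one used in \cite{STR}. In \cite[Lemma~1]{SR}, the prefix condition is imposed on $[0,l]$ instead. With that variant, the last $l$ symbols need not form a state: for $\B_E=\{abae^\omega\}$ and $l=1$, the string $a$ is stored at times $1$ and $3$, but $ae^\omega$ is excluded.
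\end{remark}

For $l\ge m$ we always write $h:=l-m$. As in \cite{STR}, the abstract state is a \emph{window} of up to $h$ past symbols and $m$ future symbols,
\[
 z_\gamma(k):=\gamma|_{[\max(0,k-h),\,k+m-1]} .
\]
Let $Z$ be the set of all windows of signals in $\B^l$. The abstraction $\Sh^{l,m}$ has the time axis $\Nn$, the finite state space $Z$ and the runs $(\gamma,z_\gamma,\gamma,\mathrm{id})$ with $\gamma\in\B^l$. We write $\Fh$ for its future sets. The standard realization is $\Sh^{l,0}$.

\begin{lemma}\label{lem:abs}
$\Sh^{l,m}$ is a system, all its states are determinate, and
\begin{equation}\label{eq:Fh}
 \Fh(z_\gamma(k))=D_k(\B^l,\gamma)\qquad\text{for all }\gamma\in\B^l,\ k\in\Nn .
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Simulation and Bisimulation Relations}\label{sec:sim}

We express the simulation relations of \cite{SR} in terms of points.

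\begin{definition}[{\cite[Def.~4, 5]{SR}}]\label{def:sim}
For systems $\Sigma_1,\Sigma_2$ over $\Gamma$ and $\R\subseteq X_1\times X_2$, consider the following condition.
\begin{itemize}
\item[(S)] For all points $p_1$ of $\Sigma_1$ and $p$ of $\Sigma_2$ with $(x_{p_1},x_p)\in\R$, there is $p_2\sim p$ with $\beta_{p_2}=\beta_{p_1}$ such that for every $p_1\to_jq_1$ there is $p_2\to_jq_2$ with $(x_{q_1},x_{q_2})\in\R$.
\end{itemize}
The relation $\R$ is
\begin{itemize}
\item a \textbf{$k$-initial simulation} if (S) holds and each state in $X_1^k$ is related to one in $X_2^k$,
\item an \textbf{asynchronous simulation} if (S) holds and each reachable state of $\Sigma_1$ is related to a reachable state of $\Sigma_2$,
\item an \textbf{externally synchronous simulation} if (S) holds for points with $k_{p_1}=k_p$ and, for all $k$, each state in $X_1^k$ is related to one in $X_2^k$.
\end{itemize}
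It is a \textbf{bisimulation} of one of these types if $\R$ and $\R^{-1}$ are simulations of that type. The existence of such a relation is denoted by $\cong_k$, $\bas$ and $\bes$, respectively.
\end{definition}

\begin{remark}\label{rem:step}
Condition (S) is \cite[(11b)]{SR} with two adjustments, both of which are used in the proofs given there. The matching run has external time $k_p$ at the instant $t_p$, and $q_2=p_2$ is allowed. Neither makes a difference for state machines. For state machines, the synchronous relations of \cite{SR} coincide with the externally synchronous ones, and we do not treat them separately.
\end{remark}

We will use two observations. The first is immediate from (S). For the second, choose $p_2$ by (G).
\begin{itemize}
\item[(O1)] If $\R$ and $\R^{-1}$ satisfy (S), then related reachable states have equal future sets.
\item[(O2)] Suppose that $\R$ only relates reachable states with equal future sets, and that $(x_{p_1},x_{p_2})\in\R$, $\beta_{p_1}=\beta_{p_2}$, $p_1\to_jq_1$ and $p_2\to_jq_2$ together imply $(x_{q_1},x_{q_2})\in\R$. Then $\R$ and $\R^{-1}$ satisfy (S).
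\end{itemize}

\section{Bisimilarity of the Original System and its Approximation}\label{sec:main}

Fix a system $\Sigma$ and $l\ge m$. We first identify the largest candidate for a bisimulation between $\Sigma$ and $\Sh^{l,m}$. The next lemma adapts Engelfriet's result \cite{E} that trace equivalence and observation equivalence coincide for determinate processes.

\begin{lemma}\label{lem:max}
The relation
\[
 \R^*:=\{(\xi,\zeta)\in X_E\times Z\mid \xi\text{ is determinate and }F(\xi)=\Fh(\zeta)\}
\]
and its inverse satisfy {\rm(S)}. Every $\R\subseteq X_E\times Z$ with this property is contained in $\R^*$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Next we locate the known criterion. For a point $p$ of $\Sigma$, let $\zeta_p:=z_{\gamma_p}(k_p)$ be its window. We define the \emph{canonical relation} and the \emph{threshold} by
\[
 \R_{l,m}:=\{(x_p,\zeta_p)\mid k_p\ge h\},\qquad L_m:=\max\{c,\ m+d_m\}.
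\]

\begin{lemma}\label{lem:can}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $l\ge L_m$.
\item[(b)] $F(x_p)=D_{k_p}(\B^l,\gamma_p)$ for all points $p$ with $k_p\ge h$.
\item[(c)] $\R_{l,m}$ is an $h$-initial bisimulation between $\Sigma$ and $\Sh^{l,m}$.
\item[(d)] $\B_E$ is complete and, for all points $p,q$ with $k_p,k_q\ge h$, the signals in $F(x_p)$ share their first $m$ symbols, and $\zeta_p=\zeta_q$ implies $F(x_p)=F(x_q)$.
\end{itemize}
If they hold, $\R_{l,m}$ is a $k$-initial bisimulation for every $k\ge h$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The relation $\R_{l,0}$ is the one considered in \cite[Thm.~1(vi)]{SR}, so the conditions of that theorem amount to $l\ge L_0$. The relation $\R^*$ can do more, because it may pair a state with a window which never precedes it. However, such a wrong past is overwritten after $h$ steps. This gives the converse that we need.

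\begin{lemma}\label{lem:conv}
If every state in $X^k$ is related to some window by $\R^*$, then $k+l\ge L_m$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

These lemmas combine to our main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be an asynchronous state space $\phi$-dynamical system, $l\ge m\ge0$ and $k\in\Nn$.
\begin{itemize}
\item[\bf(i)] $\Sigma\cong_k\Sh^{l,m}$ if and only if all states in $X^k$ are determinate and
\[
 \{F(\xi)\mid\xi\in X^k\}=\{D_k(\B^l,\gamma)\mid\gamma\in\B^l\}.
\]
\item[\bf(ii)] $\Sigma\bas\Sh^{l,m}$ if and only if $l\ge c$, all states in $X_E$ are determinate, and
\[
 \{F(\xi)\mid\xi\in X_E\}=\{D_j(\B_E,\gamma)\mid j\in\Nn,\ \gamma\in\B_E\}.
\]
In this case $l\ge L_m$.
\item[\bf(iii)] $\Sigma\bes\Sh^{l,m}\ \Leftrightarrow\ \Sigma\cong_0\Sh^{l,m}\ \Leftrightarrow\ (l\ge c\text{ and }d_m=0)$.
\item[\bf(iv)] If $l\ge L_m$ and $k\ge l-m$, then $\Sigma\cong_k\Sh^{l,m}$. Conversely, $\Sigma\cong_k\Sh^{l,m}$ implies $k+l\ge L_m$. In particular,
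\begin{equation}\label{eq:two}
 l\ge L_0\quad\Rightarrow\quad\Sigma\cong_l\Sh^{l,0}\quad\Rightarrow\quad 2l\ge L_0 .
\end{equation}
\item[\bf(v)] If $X^0\subseteq\bigcup_{j\ge1}X^j$ and $k\ge l-m$, then $\Sigma\cong_k\Sh^{l,m}$ if and only if $l\ge L_m$.
\item[\bf(vi)] There is $l'\ge m$ such that $\Sigma$ and $\Sh^{l',m}$ are bisimilar in at least one of the senses of Def.~\ref{def:sim} if and only if $L_m<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Pairs containing an unreachable state are irrelevant in Def.~\ref{def:sim}. So, by Lemma~\ref{lem:max}, a $k$-initial or asynchronous bisimulation exists if and only if $\R^*$ is one.

\textbf{(i)} By \eqref{eq:Fh}, the stated conditions say that $\R^*$ and its inverse meet the requirement on the states at time $k$.

\textbf{(ii)} In the same way, $\Sigma\bas\Sh^{l,m}$ holds if and only if all reachable states are determinate and the displayed equality holds with $\B^l$ in place of $\B_E$. If so, Lemma~\ref{lem:conv} with $k=0$ gives $l\ge L_m$, and hence $\B^l=\B_E$. Both directions follow.

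\textbf{(iii)} Let $\R$ be a $0$-initial or an externally synchronous bisimulation. For a point $q$ of $\Sigma$, choose $p\to_{k_q}q$. Then $x_p$ is related to the state of an abstract point at time $0$, and (S) yields $(x_q,\zeta_q)\in\R$. By (G), every future of $x_q$ or of $\zeta_q$ is attained at a point with that state and external time $k_q$. Thus (S) at equal times gives
\[
 F(x_q)=\Fh(\zeta_q)=D_{k_q}(\B^l,\gamma_q)\qquad\text{for all }q.
\]
Lemma~\ref{lem:can} now gives $l\ge c$, and therefore $d_m=0$.

Conversely, let $l\ge c$ and $d_m=0$. By \eqref{eq:coc}, all reachable states are determinate, and by \eqref{eq:Fh}, $(x_q,\zeta_q)\in\R^*$ for all $q$. Since $\B_E=\B^l$, the relation $\R^*$ is a $j$-initial bisimulation for every $j$. Hence it is also externally synchronous.

\textbf{(iv)} This follows from Lemmas~\ref{lem:can} and~\ref{lem:conv}.

\textbf{(v)} Let $p\to_jq$ with $k_p=0$. By assumption, $x_p\in X^i$ for some $i\ge1$, so (G) gives $x_q\in X^{i+j}$. Repeating this, we see that each reachable state lies in $X^j$ for arbitrarily large $j$. If $\Sigma\cong_k\Sh^{l,m}$, then by (S) every state in $\bigcup_{j\ge k}X^j$, and thus every state in $X^0$, is related to a window by $\R^*$. Lemma~\ref{lem:conv} with $k=0$ gives $l\ge L_m$. The other direction is in (iv).

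\textbf{(vi)} This follows from (ii)--(iv).
\end{proof}

\begin{example}
The system in Ex.~\ref{ex:cont} has $c=1$, so $L_1=1$ and $L_0=\infty$. It is $0$-initially bisimilar to $\Sh^{1,1}$, but no relation makes it bisimilar to any $\Sh^{l,0}$. The bisimilarity asserted for this system in \cite[Ex.~6]{SR} thus requires one symbol of lookahead.
\end{example}

The bound $k+l$ cannot be lowered, even for deterministic machines.

\begin{example}\label{ex:sharp}
Let $m=0$ and $k,l\ge1$. Take strings $u,u',u''$ of length $k$ and $v$ of length $l-1$, all of whose symbols are distinct and different from $s,0,1,e$. Let
\[
 \B_E=\{uv0,\ suv0,\ suv1,\ u'v0,\ u''v0,\ u''v1\}\,e^\omega ,
\]
and let $P$ be the prefix tree of these six strings with an $e$-loop at each leaf. As $P$ is deterministic, all its states are determinate. The signal $uv1e^\omega\notin\B_E$ starts with the prefix $uv$ of $\B_E$, and all its factors occur in $suv1e^\omega$. So it lies in $\B^{k+l-1}$, and $c\ge k+l$. The last $l+1$ symbols of $u'v1$ are not a factor of $\B_E$, and hence $\B^l=\B_E\cup\{uv1e^\omega\}$. The future sets at time $k$ are
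\[
\begin{array}{c|ccc}
 \text{past}&u&u'&u''\\\hline
 \Sigma_P& \{v0e^\omega\}&\{v0e^\omega\}&v\{0,1\}e^\omega\\
 \Sh^{l,0}& v\{0,1\}e^\omega&\{v0e^\omega\}&v\{0,1\}e^\omega
\end{array}
\]
and the two systems agree after the remaining past, which starts with $s$. By Thm.~\ref{thm:main}(i), $\Sigma_P\cong_k\Sh^{l,0}$, and by (iv), $c=L_0=k+l$.
\end{example}

\begin{remark}
For $k=l\ge2$, Ex.~\ref{ex:sharp} is not affected by the adjustments in Remarks~\ref{rem:prefix} and~\ref{rem:step}. It shows that $l$-initial bisimilarity does not imply $l$-completeness, contrary to the abstract and Remark~2 of \cite{SR}. It does not contradict \cite[Thm.~1(vi)]{SR}, whose equivalence concerns $\R_{l,0}$ only. By Thm.~\ref{thm:main}(v), the equivalence announced in that abstract does hold if every initial state can also be reached at a positive external time.
\end{remark}

\section{Choosing the Memory Length}\label{sec:length}

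Let $S(\Sigma):=\{l\in\N\mid\Sigma\cong_l\Sh^{l,0}\}$. By \eqref{eq:two}, this set is empty if $L_0=\infty$ and equals $\N$ if $L_0=0$. Otherwise, \eqref{eq:two} leaves the range $L_0/2\le l<L_0$ open. We show that anything can happen in this range. In particular, increasing $l$ can destroy $l$-initial bisimilarity.

\begin{lemma}\label{lem:chain}
For integers $1\le g\le j<2g$ there are FSMs $P_{g,j}$ and $P'_{g,j}$, both with $L_0=j+1$, such that
\[
 S(\Sigma_{P_{g,j}})=\{l\mid l\ge g\},\qquad S(\Sigma_{P'_{g,j}})=\{l\mid l\ge g,\ l\ne j\}.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:spec}
Let $L\in\N$ and $S\subseteq\N$. There is a system $\Sigma$, over some finite $\Gamma$, with $L_0=L$ and $S(\Sigma)=S$ if and only if
\[
 \{l\in\N\mid l\ge L\}\subseteq S\subseteq\{l\in\N\mid 2l\ge L\}.
\]
In this case $\Sigma$ can be chosen to be given by an FSM.
\end{theorem}

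\begin{proof}
Necessity is \eqref{eq:two}. If $L=1$, then $S=\N$, and the two-state machine generating only $se^\omega$ will do. Let $L\ge2$ and $g=\min S$. If $g=L$, take $P'_{L-1,L-1}$. Otherwise $g\le L-1<2g$, and we take the disjoint union of $P_{g,L-1}$ and of all $P'_{g,j}$ with $g<j<L$ and $j\notin S$, using pairwise disjoint alphabets.

For $l\ge1$, the set $\B^l$ of the union is the union of the sets $\B^l$ of its components. Different components have no future set and no window of length $l$ in common. So the criteria in Thm.~\ref{thm:main}(i) and in Lemma~\ref{lem:can}(d) each hold for the union if and only if they hold for all components. Hence $S(\Sigma)=S$ and $L_0=L$.
\end{proof}

We now turn to computation. Let $P$ be an FSM with $n$ states, and let $E_j(\xi)$ be the set of labels of paths with $j$ transitions from $\xi$. The \emph{pair graph} on $X\times X$ has an edge from $(\xi,\xi')$ to $(\eta,\eta')$ if $(\xi,\alpha,\eta),(\xi',\alpha,\eta')\in\delta$ for some $\alpha$. We call $(\xi,\xi')$ \emph{critical} if $E_m(\xi)$ or $E_m(\xi')$ has more than one element, or if $E_m(\xi)=E_m(\xi')$ and $E_{m+1}(\xi)\ne E_{m+1}(\xi')$. Pair graphs and the bound $\binom n2$ are classical for deterministic finite-memory machines \cite{G}. The next lemma carries them over to nondeterminism and lookahead, and its last part uses the counting argument of Morse and Hedlund \cite{MH}.

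\begin{lemma}\label{lem:pair}
For $\Sigma_P$, the following holds.
\begin{itemize}
\item[(i)] $m+h\ge L_m$ if and only if no path with $h$ edges in the pair graph ends in a critical pair.
\item[(ii)] If $L_m<\infty$, then $L_m\le m+\binom n2$.
\item[(iii)] If $L_m<\infty$ for some $m\ge n$, then $L_0<\infty$.
\end{itemize}
Moreover, $L_m$ is computable in time polynomial in $m$ and the size of $P$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The class DP consists of the intersections of a language in NP with one in coNP. By \cite{PY}, it is DP-complete to decide, for two formulas $\psi_1,\psi_2$ in conjunctive normal form, whether $\psi_1$ is satisfiable and $\psi_2$ is not. This problem is called SAT--UNSAT.

\begin{lemma}\label{lem:dp}
The problem of deciding $\Sigma_P\cong_l\Sh^{l,0}$, given an FSM $P$ and a number $l$ in unary or binary, belongs to {\rm DP}. {\rm SAT--UNSAT} reduces in polynomial time to its instances with $|\Gamma|=11$ and $l\ge c$.
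\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:alg}\leavevmode
\begin{itemize}
\item[\bf(i)] Let $\Sigma\cong_0\Sigma_P$ for a given FSM $P$ with $n$ states. It is decidable in time polynomial in the size of $P$ whether some $\Sh^{l,m}$ is bisimilar to $\Sigma$ in at least one of the senses of Def.~\ref{def:sim}. If so, $\R_{l,m}$ is an $(l-m)$-initial bisimulation for some $m<n$ and $l=m+\binom n2$.
\item[\bf(ii)] Given an FSM $P$ and $l$, deciding $\Sigma_P\cong_l\Sh^{l,0}$ is {\rm DP}-complete. It remains {\rm DP}-hard for $l$-complete machines over a fixed alphabet.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} Take a $0$-initial bisimulation between $\Sigma$ and $\Sigma_P$ and apply (S) at time $0$. For each point of either system, this gives a point of the other with the same external signal, the same external time and a related state. By (O1), the two states have the same future set. So both systems have the same $\B_E$, $c$, $d_m$ and $L_m$. By Thm.~\ref{thm:main}(vi) and Lemma~\ref{lem:pair}, it suffices to compute $L_0,\dots,L_{n-1}$. The last claim follows from Lemmas~\ref{lem:pair} and~\ref{lem:can}.
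\textbf{(ii)} This follows from Lemma~\ref{lem:dp}.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the gap in \eqref{eq:two} cannot be closed by any criterion that can be checked in polynomial time on FSMs.

\begin{remark}
Without a finite model, the question in Thm.~\ref{thm:alg}(i) is undecidable. Let $f(\xi)=\operatorname{sat}(A\xi)$, where $A$ is a rational $r\times r$ matrix and $\operatorname{sat}$ clips each coordinate to $[-1,1]$. By \cite{BBKT}, it is undecidable, given $A$, whether some iterate of $f$ is identically zero. Consider the state machine with $X=X_0=\mathbb{R}^r$, transitions $(\xi,a,f(\xi))$ for all $\xi$, and transitions $(\xi,b,f(\xi))$ for $\xi\ne0$. If $f^l=0$, then Lemma~\ref{lem:can}(d) gives $L_0\le l$. If no iterate vanishes, then for each $h$ the past $a^h$ leads both to the state $0$, which enables only $a$, and to a state which enables $a$ and $b$. So (d) fails for all $l$ and $m$. By Thm.~\ref{thm:main}(vi), some approximation is bisimilar to this machine if and only if an iterate of $f$ vanishes.
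\end{remark}

\section{Conclusion}

We have characterized bisimilarity between an asynchronous state space $\phi$-dynamical system and the window realizations of its $l$-complete approximations without prescribing the relation. For the standard realization, a relation other than the canonical one can reduce the memory length needed for $l$-initial bisimilarity by a factor of two, and never by more. Within this range every pattern occurs, and testing a given length on a finite state machine is DP-complete. Whether refinement leads to bisimilarity at all depends only on the finiteness of the threshold $L_m$, which can be computed in polynomial time from a $0$-initially bisimilar finite state machine.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]\leavevmode
\step{1) Show the state property.}
Let $\gamma_1,\gamma_2\in\B^l$ with $z_{\gamma_1}(k_1)=z_{\gamma_2}(k_2)$, and put $\gamma=\gamma_1\wedge^{k_1}_{k_2}\gamma_2$. Then $\gamma$ agrees with $\gamma_1$ on $[0,k_1+m-1]$. If the common window is shorter than $l$, then $k_1=k_2<h$ and $\gamma=\gamma_2$. Otherwise $k_1,k_2\ge h$ and $\sigma^{k_1-h}\gamma=\sigma^{k_2-h}\gamma_2$. The intervals $[0,k_1+m-1]$ and $[k_1-h,\infty)$ share $l$ positions. So each factor of $\gamma$ of length $l+1$ lies in one of them, and the prefix of length $l$ lies in the first. In both cases $\gamma\in\B^l$ and $z_\gamma=z_{\gamma_1}\wedge^{k_1}_{k_2}z_{\gamma_2}$.

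\step{2) Show \eqref{eq:Fh} and determinacy.}
Step 1 shows $\sigma^{k_2}\gamma_2\in D_{k_1}(\B^l,\gamma_1)$, which is the inclusion ``$\subseteq$''. Signals agreeing on $[0,k+m-1]$ have the same window at time $k$, which gives ``$\supseteq$''. Determinacy follows from \eqref{eq:Fh} and \eqref{eq:coc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]\leavevmode
\step{1) Show that $x_q$ is determinate if $x_p$ is determinate and $p\to_jq$.}
Let $x_{q_1}=x_q$ and $q_1\to_iq_2$. By (G), there are $q'\sim q$ and $q'\to_iq_2'$ with $\beta_{q'}=\beta_{q_1}$ and $x_{q_2'}=x_{q_2}$. As $q'\sim q$, there is also $p'\to_jq'$ with $x_{p'}=x_p$. Using the determinacy of $x_p$ twice and \eqref{eq:coc},
\[
 F(x_{q_2})=D_{i+j}(F(x_p),\beta_{p'})=D_i\bigl(D_j(F(x_p),\beta_{p'}),\beta_{q'}\bigr)=D_i(F(x_q),\beta_{q_1}).
\]

\step{2) Show (S) for $\R^*$ and its inverse.}
We mark points of the abstraction by a hat. Let $(x_p,x_{\hat p})\in\R^*$, $\beta_p=\beta_{\hat p}$, $p\to_jq$ and $\hat p\to_j\hat q$. Since $x_p$ and $x_{\hat p}$ are determinate,
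\begin{equation}\label{eq:prop}
 F(x_q)=D_j(F(x_p),\beta_p)=D_j(\Fh(x_{\hat p}),\beta_{\hat p})=\Fh(x_{\hat q}).
\end{equation}
With Step 1, this gives $(x_q,x_{\hat q})\in\R^*$. Now apply (O2).

\step{3) Show maximality.}
Let $\R$ and $\R^{-1}$ satisfy (S), and let $(\xi,\zeta)\in\R$. By (O1), $F(\xi)=\Fh(\zeta)$. If $x_p=\xi$ and $p\to_jq$, then (S) provides $\hat p\to_j\hat q$ with $x_{\hat p}=\zeta$, $\beta_{\hat p}=\beta_p$ and $(x_q,x_{\hat q})\in\R$. By (O1) and Lemma~\ref{lem:abs},
\[
 F(x_q)=\Fh(x_{\hat q})=D_j(\Fh(\zeta),\beta_p)=D_j(F(\xi),\beta_p).
\]
So $\xi$ is determinate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:can}]\leavevmode
\step{1) Show (a)$\Leftrightarrow$(b).}
Statement (a) means $\B_E=\B^l$ and $d_m\le h$. It therefore suffices to derive $\B^l\subseteq\B_E$ from (b). Let $\gamma\in\B^l$. By \eqref{eq:Bl}, there is a point $p$ with $k_p=h$ such that $\gamma_p$ and $\gamma$ agree on $[0,l-1]$. Then $\sigma^h\gamma\in D_h(\B^l,\gamma_p)=F(x_p)$, and (G) gives $\gamma\in\B_E$.

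\step{2) Show (b)$\Leftrightarrow$(c) and the last claim.}
By (O1) and \eqref{eq:Fh}, (c) implies (b). Assume (b). Then related states have equal future sets. As $\B_E=\B^l$, the requirement on the states at time $k$ holds in both directions for every $k\ge h$.

It remains to check the second hypothesis of (O2). Let $(x_p,x_{\hat p})\in\R_{l,m}$, $\beta_p=\beta_{\hat p}$, $p\to_jq$ and $\hat p\to_j\hat q$. There is a point $p_0$ with $k_{p_0}\ge h$, $x_{p_0}=x_p$ and $\zeta_{p_0}=x_{\hat p}$. By (G), there are $p'\sim p_0$ and $p'\to_jq'$ with $\beta_{p'}=\beta_{\hat p}$ and $x_{q'}=x_q$. Both $p'$ and $\hat p$ are immediately preceded by the first $h$ symbols of the window $x_{\hat p}$, and their futures coincide. Hence $\zeta_{q'}=x_{\hat q}$, so $(x_q,x_{\hat q})\in\R_{l,m}$.

\step{3) Show (b)$\Rightarrow$(d).}
The set $\B_E=\B^l$ is complete, and $F(x_p)=\Fh(\zeta_p)$. All signals in the latter set begin with the last $m$ symbols of $\zeta_p$.

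\step{4) Show (d)$\Rightarrow$(a).}
We first use the argument by which finite memory span and completeness give $l$-completeness, cf.\ \cite[Rem.~5]{SRa}. Let $\gamma\in\B^l$. We show by induction on $i\ge l$ that $\gamma|_{[0,i-1]}$ is a prefix of $\B_E$. For $i=l$ this is part of \eqref{eq:Bl}. If it holds for $i$, there is a point $p$ with $k_p=i-m\ge h$ such that $\gamma_p$ agrees with $\gamma$ on $[0,i-1]$. Since $\gamma|_{[i-l,i]}$ is a factor of $\B_E$, there is a point $q$ with $k_q\ge h$ and $\zeta_q=\zeta_p$ whose future starts with $\gamma|_{[i-m,i]}$. By (d), $\beta_q\in F(x_p)$, and (G) shows that $\gamma|_{[0,i]}$ is a prefix of $\B_E$. Completeness gives $\gamma\in\B_E$. Thus $l\ge c$.

Now let $k_p\ge h$. The signals in $F(x_p)$ share their first $m$ symbols with $\beta_p$, so (G) gives $F(x_p)\subseteq D_{k_p}(\B_E,\gamma_p)$. Each element of the right-hand side is the future of a point $q$ with $k_q=k_p$ and $\zeta_q=\zeta_p$. It therefore lies in $F(x_q)=F(x_p)$. Thus $d_m\le h$.
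\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $q$ be a point with $k_q\ge k+h$. Choose $p\to_jq$ with $k_p=k$, so that $j\ge h$.

\step{1) Show $F(x_q)=D_{k_q}(\B^l,\gamma_q)$.}
Let $(x_p,\zeta)\in\R^*$. Since $\beta_p\in\Fh(\zeta)$, there is an abstract point $\hat p$ with state $\zeta$ and future $\beta_p$. For $\hat p\to_j\hat q$, \eqref{eq:prop} gives $F(x_q)=\Fh(x_{\hat q})$. As $j\ge h$,
\[
 x_{\hat q}=\beta_p|_{[j-h,\,j+m-1]}=\zeta_q ,
\]
whatever $\zeta$ was. Now use \eqref{eq:Fh}.

\step{2) Pass from $l$ to $k+l$.}
By Step 1, the signals in $F(x_q)$ share their first $m$ symbols with $\beta_q$. Hence (G) gives the first inclusion in
\[
 F(x_q)\subseteq D_{k_q}(\B_E,\gamma_q)\subseteq D_{k_q}(\B^{k+l},\gamma_q)\subseteq D_{k_q}(\B^{l},\gamma_q)=F(x_q).
\]
So equality holds throughout whenever $k_q\ge(k+l)-m$. This is Lemma~\ref{lem:can}(b) for the length $k+l$, and therefore $k+l\ge L_m$.
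\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]\leavevmode
\step{1) Construct the machines.}
Let $A=\{0,1\}$ for $P_{g,j}$ and $A=\{0,1,2\}$ for $P'_{g,j}$. The machine consists of five disjoint chains and a sink with an $e$-loop. Each chain starts in its own initial state, reads a string of length $j$, and then moves to the sink on any symbol of its final set:
\[
\begin{array}{c|l|c}
 \text{chain}&\text{string}&\text{final set}\\\hline
 1& s\,a_1\cdots a_{j-1}&\{0\}\\
 2& s\,a_1\cdots a_{j-1}&\{1\}\\
 3& s'a_1\cdots a_{j-1}&A\\
 4& b_0\cdots b_{g-1}\,a_g\cdots a_{j-1}&\{0\}\\
 5& b'_0\cdots b'_{g-1}\,a_g\cdots a_{j-1}&\{1\}
\end{array}
\]
Differently named symbols are distinct. No state has two transitions with the same label, so all states are determinate for $m=0$. Lemma~\ref{lem:can}(d) fails for $l=j$ because of chains 1 and 2. It holds for $l=j+1$, since only the sink is visited from that time on. So $L_0=j+1$, and every $l>j$ belongs to $S(\Sigma)$.

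\step{2) Determine $\B^l$ for $1\le l\le j$.}
Each symbol other than $e$ occurs at only one position, and each symbol at a position below $j-1$ has a unique successor. Hence $\B^l$ consists of the signals $y\alpha e^\omega$, where $y$ is one of the listed strings and $\alpha$ belongs to the final set of a chain whose string has the same last $l$ symbols as $y$. We call the set of these $\alpha$ the abstract final set of $y$.

\step{3) Apply Thm.~\ref{thm:main}(i) with $k=l$.}
Let $l<g$. The future set of chain 1 at time $l$ is a single signal starting with $a_l$. The abstract future sets at time $l$ which start with $a_l$ come from chains 1--3, and each contains at least two signals. So $l\notin S(\Sigma)$.

Let $g\le l\le j$. In both systems, the future sets at time $l$ have the form $a_l\cdots a_{j-1}A'e^\omega$, where $A'$ ranges over the final sets or the abstract final sets, respectively. As $j-l\le j-g\le g-1$, the last $l$ symbols of each string include position $g-1$. So chains 4 and 5 have the abstract final sets $\{0\}$ and $\{1\}$. If $l<j$, chains 1--3 all have the abstract final set $A$, and $l\in S(\Sigma)$. If $l=j$, chains 1 and 2 have $\{0,1\}$ and chain 3 has $A$. So $j\in S(\Sigma)$ if and only if $A=\{0,1\}$.
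\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]\leavevmode
\step{1) Show (i).}
Let $Y_h$ be the set of endpoints of paths with $h$ edges in the pair graph. It is closed under edges. Its elements are exactly the pairs $(x_p,x_q)$ for which $k_p,k_q\ge h$ and the points $p,q$ are immediately preceded by the same $h$ symbols. Hence Lemma~\ref{lem:can}(d) excludes critical pairs from $Y_h$.

Conversely, suppose that $Y_h$ has no critical pair. Then $E_m(\xi)$ is a singleton for every state $\xi$ reached at a time $\ge h$. Two points at such times with equal windows give a pair $(\xi,\xi')\in Y_h$ with $E_m(\xi)=E_m(\xi')$. Let $(\xi,\alpha,\eta)\in\delta$ and $E_m(\eta)=\{y\}$. Then $\alpha y\in E_{m+1}(\xi)=E_{m+1}(\xi')$, so there is $(\xi',\alpha,\eta')\in\delta$ with $y\in E_m(\eta')$. Again $(\eta,\eta')\in Y_h$ and $E_m(\eta)=E_m(\eta')$. Iterating gives $F(\xi)\subseteq F(\xi')$, and equality follows by symmetry. Since $\B_E$ is complete, (d) holds.

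\step{2) Show (ii).}
Let $L_m<\infty$, and let $v_1,\dots,v_N$ be the vertices of a path ending in a critical pair. By (i), the lengths of such paths are bounded, so no vertex from which $v_N$ is reachable lies on a cycle. Swapping the two components preserves edges. Hence no two of the $v_i$ are equal, even up to a swap.

Let $v_s$ be the last vertex of the form $(\eta,\eta)$, with $s=0$ if there is none. Let $\eta_1,\dots,\eta_s$ be the first components of $v_1,\dots,v_s$. The vertex $v_N$ is reachable from each $(\eta_i,\eta_i)$, so no $\eta_i$ lies on a cycle of $P$. Therefore the $\eta_i$ are distinct and do not occur in $v_{s+1},\dots,v_N$. Also $s<n$, because $P$ has a cycle. It follows that
\[
 N\le s+\binom{n-s}2\le s(n-s)+\binom{n-s}2\le\binom n2 .
\]
So no path with $\binom n2$ edges ends in a critical pair, and (i) gives (ii).

\step{3) Show (iii).}
Put $h=L_m-m$ and $Y=\bigcup_{k\ge h}X^k$. For $j\le m$, let $N_j$ be the number of strings in $\bigcup_{\xi\in Y}E_j(\xi)$. Each of these sets $E_j(\xi)$ is a singleton, so $1=N_0\le\dots\le N_m\le n$. As $m\ge n$, we have $N_j=N_{j+1}$ for some $j<m$. Since $Y$ is closed under transitions, any $j$ consecutive symbols on a path in $Y$ determine the next one. So $F(\xi)$ is a singleton for every $\xi\in Y$. Since $d_m\le h$, each signal in $\B_E$ is then determined by its first $h+m$ symbols. For $k_q\ge h+m$, both sides of the equation defining $d_0$ thus equal $\{\beta_q\}$. Hence $d_0\le L_m$, and $c\le L_m$ holds by definition.

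\step{4) Compute $L_m$.}
Starting from $\xi$, propagate the set of reached states for up to $m$ steps, as long as all transitions leaving it carry the same label. This decides whether $E_m(\xi)$ is a singleton and, if so, yields $E_m(\xi)$ and $E_{m+1}(\xi)$. So the critical pairs are found in polynomial time. By (i) and (ii), it remains to compute $Y_h$ for $h\le\binom n2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Here $m=0$. We first compute $L_0$. By \eqref{eq:two}, the answer is negative if $L_0=\infty$ and positive if $l\ge L_0$. For membership in DP we may therefore assume $l<\binom n2$.

\step{1) Test determinacy in polynomial time.}
A pair is now critical if its states enable different sets of symbols. If no critical pair is reachable from $(\xi,\xi')$, every path from one of the two states can be followed step by step from the other, so $F(\xi)=F(\xi')$. A state $\xi$ is determinate exactly if any two states reached from it by the same string have equal future sets. Hence $\xi$ is determinate if and only if no critical pair is reachable from $(\xi,\xi)$. Similarly, determinate states $\xi,\xi'$ have equal future sets if and only if no critical pair is reachable from $(\xi,\xi')$. We compute $X^l$ and reject if it contains a state which is not determinate.

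\step{2) Find short witnesses.}
For a prefix $u$ of $\B_E$ of length $l$, a string $v$ is a prefix of $\Fh(u)$ if and only if all factors of $uv$ of length $l+1$ label paths in $P$. This can be tested in polynomial time, as can being a prefix of $F(\xi)$. We claim that if $\xi$ is determinate and $\Fh(u)\ne F(\xi)$, then some string of length at most $n+l$ is a prefix of exactly one of the two sets.

Both sets are complete and nonempty, so there is a shortest such string $v\alpha$, with $\alpha\in\Gamma$. Suppose that $v=v_1v_2$, where $v_2$ has length $l$ and $v_1$ has length at least $n$. Take a path from $\xi$ with label $v$, and let $\eta$ be its endpoint. Removing a cycle from the part labelled $v_1$ gives a path to $\eta$ with a shorter label $v'=v_1'v_2$. By minimality, $v'$ is also a prefix of $\Fh(u)$. For $y\in\{v,v'\}$, determinacy shows that $y\alpha$ is a prefix of $F(\xi)$ if and only if $\alpha\in E_1(\eta)$. It is a prefix of $\Fh(u)$ if and only if $v_2\alpha$ labels a path. So $v'\alpha$ also separates the two sets, a contradiction.

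\step{3) Show membership in DP.}
With $u$ ranging over the prefixes of $\B_E$ of length $l$, consider the following statements.
\begin{itemize}
\item[(A)] For every $u$ there is $\xi\in X^l$ with $\Fh(u)=F(\xi)$.
\item[(B)] For every $\xi\in X^l$ there is $u$ such that $\Fh(u)\ne F(\xi')$ for all $\xi'\in X^l$ with $F(\xi')\ne F(\xi)$.
\end{itemize}
Since $|X^l|\le n$, Steps 1 and 2 place (A) in coNP and (B) in NP. Given (A), statement (B) says that each $F(\xi)$ with $\xi\in X^l$ equals some $\Fh(u)$. By Thm.~\ref{thm:main}(i), $\Sigma_P\cong_l\Sh^{l,0}$ is equivalent to the conjunction of (A) and (B).

\step{4) Show hardness.}
Let $\psi_1,\psi_2$ use the same $N\ge1$ variables and have no tautological clauses, and put $l=N+1$. Let $A=\{a_1,a_2,a_3\}$ and $\Gamma=\{s_1,\dots,s_5,0,1,e\}\cup A$. The machine has a sink with an $e$-loop and four states $\xi_1,\xi_2,\xi_3,\xi_A$. The state $\xi_i$ moves to the sink on $a_i$, and $\xi_A$ does so on every symbol of $A$. From a single initial state, add internally disjoint chains of length $l$ such that, for every $y\in\{0,1\}^N$,
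\[
 s_1y\text{ leads to }\xi_3,\quad s_2y\text{ to }\xi_1\text{ and }\xi_2,\quad s_3y\text{ to }\xi_1,\quad s_4y\text{ to }\xi_2,\quad s_5y\text{ to }\xi_A .
\]
This takes six chains, with parallel transitions for $0$ and $1$. For $i=1,2$ and each clause of $\psi_i$, add a further chain to $\xi_A$ which reads exactly those $s_iy$ for which the assignment $y$ falsifies the clause. The machine has polynomial size.

The symbols $s_i$ occur only at time $0$, and the symbols in $A\cup\{e\}$ are always followed by $e$. Hence $\B^l=\B_E$. The states in $X^l=\{\xi_1,\xi_2,\xi_3,\xi_A\}$ are determinate, with future sets $\{a_1e^\omega\}$, $\{a_2e^\omega\}$, $\{a_3e^\omega\}$ and $Ae^\omega$. The abstract future sets at time $l$ are exactly
\begin{itemize}
\item $\{a_1e^\omega\}$, $\{a_2e^\omega\}$ and $Ae^\omega$ in all cases,
\item $\{a_3e^\omega\}$ if $\psi_1$ is satisfiable, and
\item $\{a_1,a_2\}e^\omega$ if $\psi_2$ is satisfiable.
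\end{itemize}
By Thm.~\ref{thm:main}(i), $\Sigma_P\cong_l\Sh^{l,0}$ if and only if $\psi_1$ is satisfiable and $\psi_2$ is not.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran and J.~N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62(3):442--462, 2001.
\bibitem{E} J.~Engelfriet. Determinacy $\to$ (observation equivalence $=$ trace equivalence). \emph{Theoret. Comput. Sci.}, 36:21--25, 1985.
\bibitem{G} A.~Gill. \emph{Introduction to the Theory of Finite-State Machines}. McGraw-Hill, 1962.
\bibitem{MOS} R.~Majumdar, N.~Ozay and A.-K. Schmuck. On abstraction-based controller design with output feedback. In \emph{Proc. HSCC}, 2020. arXiv:2002.02687.
\bibitem{Mi} R.~Milner. \emph{Communication and Concurrency}. Prentice Hall, 1989.
\bibitem{MR} T.~Moor and J.~Raisch. Supervisory control of hybrid systems within a behavioural framework. \emph{Systems Control Lett.}, 38:157--166, 1999.
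\bibitem{MH} M.~Morse and G.~A. Hedlund. Symbolic dynamics. \emph{Amer. J. Math.}, 60:815--866, 1938.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. The complexity of facets (and some facets of complexity). \emph{J. Comput. System Sci.}, 28:244--259, 1984.
\bibitem{SRa} A.-K. Schmuck and J.~Raisch. Asynchronous $l$-complete approximations. \emph{Systems Control Lett.}, 73:67--75, 2014. Cited from arXiv:1402.5759.
\bibitem{SR} A.-K. Schmuck and J.~Raisch. Constructing (bi)similar finite state abstractions using asynchronous $l$-complete approximations. arXiv:1402.3506, 2014.
\bibitem{STR} A.-K. Schmuck, P.~Tabuada and J.~Raisch. Comparing asynchronous $l$-complete approximations and quotient based abstractions. arXiv:1503.07139, 2015.
\bibitem{W} J.~C. Willems. Paradigms and puzzles in the theory of dynamical systems. \emph{IEEE Trans. Automat. Control}, 36(3):259--294, 1991.
\end{thebibliography}

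\end{document}
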